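# Sharp Limits on the Gain of Switching Policies in Remote Estimation of Nonnegatively Correlated Binary Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Pappas showed that, for a binary Markov source, a switching policy with separate thresholds on the Age of Missed Alarm and the Age of False Alarm minimizes a weighted linear age cost plus a transmission cost. We determine how much this policy can gain over three simpler classes. The worst case is taken over all transmission prices and all positively correlated or i.i.d. binary sources. Let $\kappa\ge1$ be the ratio of the larger error weight to the smaller one. The best threshold policy costs at most $1+\kappa$ times the optimum, and this is sharp on a reliable channel. If the policy keeps one threshold but chooses its actions in the two synced states freely, the worst-case ratio is exactly $(1-e^{-1-1/(2\kappa)})^{-1}$. If the policy ignores the ages and randomizes using only the source state and the estimate, the worst-case ratio is an explicit constant $K$ with $1.249<K\le1.25$. The last two results hold for all positive weights and every positive channel success probability. In particular, no causal policy in this model saves more than 20% over the best policy of the last class.

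## I. Introduction

A sensor that reports to a remote monitor must weigh the price of each packet against the damage done by a wrong estimate. That damage depends on which error is made and on how long it lasts. The Age of Incorrect Information (AoII) [2] measures the duration. Luo and Pappas [1] split it into the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA), and gave the two ages different weights. They proved that a switching policy is optimal, and that one threshold suffices when the source is symmetric and the weights are equal. Their numerical examples show the switching policy outperforming policies that ignore either the error type or the age. We ask:

> *How large can this advantage be, and which part of the switching policy is responsible for it?*

The closest works give optimal structures and numerical comparisons. Switching policies are extended to finite-state sources and nonlinear ages in [3]. Cosandal, Akar, and Ulukus [4] prove that multiple thresholds are optimal for the AoII of continuous-time chains, and compare them numerically with a single threshold and with Poisson sampling during errors. A discrete-time study with estimate-dependent penalties appears in [5]. Salimnejad et al. [6] derive closed forms for error-aware randomized policies and threshold policies on symmetric sources. For the ordinary Age of Information, randomized scheduling has a classical factor-two guarantee [7]. To our knowledge, the worst-case ratios in the model of [1] have not been determined, even for equal weights, where the age cost is proportional to the AoII.

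We prove three results for positively correlated or i.i.d. binary sources. (1) Threshold policies lose at most a factor $1+\kappa$, which is sharp on a reliable channel. Thus source asymmetry alone can double the cost. (2) Freeing the actions in the synced states reduces the worst-case factor to exactly $(1-e^{-1-1/(2\kappa)})^{-1}$. A second threshold is therefore never worth more than $e/(e-1)$, however unequal the weights are. (3) Randomized policies that see only the source state and the estimate lose exactly a factor $K\approx1.249$ in the worst case. Each result consists of a lower bound on the cost of all causal policies and a family of examples that approaches it.

The proofs use a renewal decomposition, related to the cycle analyses of [4], [5], and Dinkelbach's linearization of a ratio [8].

*Organization:* Section II describes the model, and Section III formulates the problem and reduces it to two phases. Section IV gives the main results. Sections V and VI contain numerical values and conclusions. The detailed proofs are in the appendices.

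## II. System Model

### A. Remote Estimation Model

We use the model of [1]. The source $X_t\in\{0,1\}$ moves from the normal state $0$ to the alarm state $1$ with probability $p\in(0,1)$, and back with probability $q\in(0,1)$. Write $\bar q=1-q$.

In slot $t$ the sensor chooses $A_t\in\{0,1\}$, possibly at random, knowing the history of the source, the estimate $\hat X$, and its own actions. If $A_t=1$, then $\hat X_{t+1}=X_{t+1}$ with probability $p_s\in(0,1]$, independently of everything else. Otherwise $\hat X_{t+1}=\hat X_t$. Write $p_f=1-p_s$. The system starts at $X_1=\hat X_1=0$.

As in the performance analysis of [1, Sec. IV-B], we assume the following throughout.

**Assumption 1.** The source is positively correlated or i.i.d., that is, $p+q\le1$.

### B. Age Processes and Performance Measure

The age $\Delta_t$ is $0$ in a synced state ($X_t=\hat X_t$), and $\Delta_{t-1}+1$ otherwise. The AoMA is $\Delta_t^{\rm MA}=\Delta_t\mathbf 1\{X_t=1\}$, and the AoFA is $\Delta_t^{\rm FA}=\Delta_t\mathbf 1\{X_t=0\}$. Given $\beta\in(0,1)$ and $\lambda>0$, a policy $\pi$ has cost

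$$
\mathcal L(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi\big[\beta\Delta_t^{\rm MA}+(1-\beta)\Delta_t^{\rm FA}+\lambda A_t\big].
$$

Let $\mathcal L^*=\inf_\pi\mathcal L(\pi)$, and define the *significance ratio*

$$
\kappa=\frac{\max\{\beta,1-\beta\}}{\min\{\beta,1-\beta\}}.
$$

## III. Problem Formulation and Analysis

### A. Problem Formulation

A switching policy [1, Thm. 1] has four parameters: a threshold for each error type and an action for each synced state. We compare the optimum with three classes.

- A **threshold policy** (th) transmits if and only if $\Delta_t\ge n$, for an integer $n\ge0$. This is the threshold benchmark of [1].
- A **common-threshold policy** (ct) is a switching policy whose two thresholds equal the same integer $n\ge1$. Its two synced actions are arbitrary.
- An **age-agnostic policy** (ag) transmits with a probability that depends only on $(X_t,\hat X_t)$.

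The age-agnostic benchmark of [1] uses $X_t$ alone. Our class also uses the estimate, which the sensor already knows, as do the error-aware policies of [6].

**Definition 1.** For a class $\mathcal C$, let $\mathcal L_{\mathcal C}=\inf_{\pi\in\mathcal C}\mathcal L(\pi)$. For fixed $\beta$ and $p_s$, the *worst-case gain* $G_{\mathcal C}$ is the smallest constant such that $\mathcal L_{\mathcal C}\le G_{\mathcal C}\mathcal L^*$ for all $\lambda>0$ and all sources satisfying Assumption 1.

### B. Phase Decomposition

A *phase* is a maximal interval on which the estimate is constant. Exchanging the labels $0$ and $1$ exchanges the two kinds of phase, so we use the following convention. In one phase, errors have weight $w$, the source leaves the estimate with probability $p$, and it returns with probability $q$. Quantities of the other phase are primed, so that $(w',p',q')=(1-w,q,p)$. Either phase may be the unprimed one. Put

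$$
r=\frac{pq}{p+q},\qquad B=\frac w{q^2},\qquad \lambda_{\rm s}=\frac{\lambda}{p\,p_s},\qquad \lambda_{\rm e}=\frac{\lambda}{\bar q\,p_s}.
$$

Assumption 1 gives $\lambda_{\rm s}\ge\lambda_{\rm e}$ in both phases. We call $\mathcal L/r$ the *normalized cost*.

A *rule* for a phase is a sequence $(f_\delta)_{\delta\ge0}$ of transmission probabilities indexed by the age. It is *silent* if all $f_\delta$ vanish, and *active* otherwise. An error reaches age $\delta$ with probability $g_\delta$, where $g_1=1$ and $g_{\delta+1}=\bar q(1-p_sf_\delta)g_\delta$. Define

$$
\eta=p_sf_0,\qquad u=1-q\sum_{\delta\ge1}g_\delta,\qquad D=\sum_{\delta\ge1}\delta g_\delta,\qquad U=\eta+(1-\eta)u.
$$

Here $u$ is the probability that an error is ended by a delivery, and $D$ is its expected accumulated age. For an active rule $U>0$, and we set

$$
\xi=\frac1U-1,\qquad b=\frac{\lambda_{\rm s}\eta+(1-\eta)(wD+\lambda_{\rm e}u)}{U},\qquad J(\ell)=b-\ell\xi. \tag{1}
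$$

Note that $J(\ell)$ is nonincreasing in $\ell$.

**Proposition 1.**

(i) A pair of active rules has normalized cost $(b+b')/(1+\xi+\xi')$. This is at most $\ell$ if and only if

$$
J(\ell)+J'(\ell)\le\ell. \tag{2}
$$

A system that enters a phase with a silent rule has normalized cost equal to the value $B$ of that phase.

(ii) For every policy $\pi$, either $\mathcal L(\pi)\ge r\min\{B,B'\}$, or some pair of active rules costs at most $\mathcal L(\pi)$.

*Proof:* See Appendix A. ∎

For $n\ge1$, let $[n]$ be the rule that transmits exactly at the ages $\delta\ge n$. Let $[n]^+$ transmit in the synced state as well. Their values of $J$ are denoted by $J_n$ and $J_n^+$. Put

$$
\nu=\frac{qp_f}{p_s},\qquad m=\frac1{1-\bar qp_f}=\frac1{p_s(1+\nu)},\qquad N_n=\frac{1+\nu}{\bar q^{\,n}}=\frac{\bar q^{\,1-n}}{1-qm}.
$$

We will use the immediate relations

$$
N_1=1+\frac q{\bar qp_s},\qquad N_n-N_{n-1}=qN_n,\qquad \ln N_n\ge q(n-1+m). \tag{3}
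$$

The next proposition restates [1, Thms. 1 and 2] one phase at a time.

**Proposition 2.**

(i) Rule $[n]$ has $\xi=N_n-1$, and

$$
J_n(\ell)=\lambda_{\rm e}+(B-\ell)(N_n-1)-Bq(n-1+m), \tag{4}
$$

$$
J_n(\ell)-J_{n-1}(\ell)=q\big[(B-\ell)N_n-B\big]\quad(n\ge2), \tag{5}
$$

$$
J_n^+(\ell)=\lambda_{\rm s}+\omega_n\big(J_n(\ell)-\lambda_{\rm s}\big). \tag{6}
$$

Here $\omega_n=p_f/(p_f+p_sN_n)\in[0,1)$ is nonincreasing in $n$, and $1-\omega_1=1/m$. Rule $[1]^+$ has $\xi=\nu$.

(ii) Suppose $\mathcal L^*/r<\ell<\min\{B,B'\}$. In each phase, $J(\ell)$ is minimized over active rules by some $[n]$ or by $[1]^+$. These two minimizers, called the *$\ell$-optimal rules*, satisfy (2).

*Proof:* See Appendix A. ∎

## IV. Worst-Case Gain of the Switching Policy

### A. Threshold Policies

Threshold policies are optimal when $p=q$ and $\beta=1/2$ [1, Thm. 3]. The first theorem shows how much can be lost without these conditions.

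**Theorem 1.** For all $\beta\in(0,1)$ and $p_s\in(0,1]$,

$$
G_{\rm th}\le1+\kappa=\frac1{\min\{\beta,1-\beta\}}.
$$

Equality holds when $p_s=1$.

*Proof:* (Sketch) The thresholds $n=0$, $n=1$, and $n\to\infty$ suffice for the upper bound. In the extremal example, the sensor prevents the heavier error by transmitting in a rarely occupied synced state. A threshold policy can do this only by transmitting all the time. See Appendix B. ∎

### B. Common-Threshold Policies

That example does not use different thresholds on the two errors. The next theorem gives the exact worth of a second threshold.

**Theorem 2.** For all $\beta\in(0,1)$ and $p_s\in(0,1]$,

$$
G_{\rm ct}=R:=\frac1{1-e^{-1-1/(2\kappa)}}.
$$

*Proof:* (Sketch) We lower the larger optimal threshold and raise the smaller one until they meet. The cost of raising a threshold is bounded by its value for errors that never correct themselves. Lemma 1 below balances the two losses. See Appendix C. ∎

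For $n\ge1$, put

$$
y_n=qn+\nu=q(n-1+1/p_s),\qquad W_n=q\sum_{k=2}^ny_k.
$$

**Lemma 1.** For every $a\in[0,1]$ and integer $i\ge1$, there is an integer $n\ge1$, with $n=1$ or $\kappa y_n\le a$, such that

$$
(1-a)N_n-qn+\kappa W_n\le(1-a/R)N_i-qi. \tag{7}
$$

*Proof:* See Appendix D. ∎

**Remark 1.** The constant $R$ increases from $(1-e^{-3/2})^{-1}$ at $\kappa=1$ to $e/(e-1)$ as $\kappa\to\infty$. The unbounded growth in Theorem 1 is therefore due to the actions in the synced states.

### C. Age-Agnostic Policies

For $s,\sigma\in[0,1)$, define

$$
\psi(s)=-\frac s2-\ln(1-s),\qquad \chi(\sigma)=\frac\sigma2+\big(1-\sqrt{1-\sigma}\big)^2.
$$

The function $\psi$ increases from $0$ to $\infty$. Let

$$
K=\sup_{0<\sigma<1}\frac{\sigma}{\psi^{-1}(\chi(\sigma))}.
$$

**Theorem 3.** For all $\beta\in(0,1)$ and $p_s\in(0,1]$, we have $G_{\rm ag}=K$. Moreover, $1.249<K\le5/4$. Hence, under Assumption 1, every causal policy satisfies $\mathcal L(\pi)\ge0.8\,\mathcal L_{\rm ag}$.

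*Proof:* (Sketch) A rule $[n]$ has age cost at least $B(\xi-\ln(1+\xi))$ per phase. A rule that transmits with a fixed probability during errors has age cost $B\xi^2/(1+\xi)$. Up to a shift, $\psi$ and $\chi$ are the convex conjugates of these two functions. See Appendix E. ∎

## V. Numerical Values

The table evaluates the three formulas.

| $\max\{\beta,1-\beta\}$ | $\kappa$ | $G_{\rm th}$ (for $p_s=1$) | $G_{\rm ct}$ | $G_{\rm ag}$ |
|---|---|---|---|---|
| $0.5$ | $1$ | $2$ | $1.29$ | $1.25$ |
| $0.8$ | $4$ | $5$ | $1.48$ | $1.25$ |
| $0.9$ | $9$ | $10$ | $1.53$ | $1.25$ |
| $\to1$ | $\to\infty$ | $\to\infty$ | $\to1.58$ | $1.25$ |

For every $\beta$, policies with no age counter have a better guarantee than policies with one optimally tuned threshold. This compares worst cases only. On a symmetric source with equal weights, one threshold remains optimal.

## VI. Conclusion

For nonnegatively correlated binary sources with linear ages, we have bounded what each part of the switching policy can contribute. The synced actions can matter by a factor that grows linearly with the significance ratio. A second threshold is worth at most $e/(e-1)$, and observing the age is worth at most $5/4$. Theorems 2 and 3 are sharp for every $p_s$, whereas Theorem 1 is shown to be sharp only for $p_s=1$. We have not treated negatively correlated sources.

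## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1(i):* A phase starts in its synced state and consists of rounds. A round is a synced period of mean length $1/p$, followed with probability $1-\eta$ by an error of mean length $(1-u)/q$. Each round ends the phase with probability $U$. Since $u=\bar qp_s\sum_{\delta\ge1} f_\delta g_\delta$, the expected cost of a round is $Ub$.

By Wald's identity, a phase has expected cost $b$ and expected length $(1/p+(1-U)/q)/U=1/p+\xi/r$. Two successive phases therefore have expected length $(1+\xi+\xi')/r$, and the renewal-reward theorem gives the formula. Under a silent rule the phase never ends, and a round has expected cost $B$ and expected length $1/r$.

*Proposition 1(ii):* We use the standard occupation-measure argument; see, e.g., [9]. The age never exceeds the length of the current source run, which has a geometric tail. Hence the expected empirical distributions of $(X_t,\hat X_t,\Delta_t,A_t)$ are tight. A subsequential limit $\mu$ satisfies the balance equations and, by Fatou's lemma, has cost at most $\mathcal L(\pi)$.

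The conditional law of the action under $\mu$ defines a pair of rules for which $\mu$ is invariant. If both rules are active, the invariant law is unique and its cost is given by (i). Otherwise, every recurrent class lies in a silent phase, so the cost of $\mu$ is a convex combination of $rB$ and $rB'$.

*Proposition 2(i):* Under $[n]$, we have $u=\bar q^{\,n}p_sm=1/N_n$. Given that a delivery ends the error, its mean length is $n-1+m$. Without deliveries, an error accumulates expected age $1/q^2$. A delivery that ends it after $\delta$ slots saves $\sum_{k\ge1}\bar q^{\,k-1}(\delta+k)=\delta/q+1/q^2$. Writing $D_n$ for the value of $D$ under $[n]$, we get

$$
q^2D_nN_n=N_n-1-q(n-1+m).
$$

The stated formulas follow from (1) and (3).

*Proposition 2(ii):* Since $\ell<B$, we have $J_n(\ell)\to\infty$. So the minimum $J_*$ of $J_1^+(\ell),J_1(\ell),J_2(\ell),\dots$ exists. For any active rule,

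$$
U(J(\ell)-J_*)=\eta(\lambda_{\rm s}-J_*)+(1-\eta)E, \tag{A1}
$$

where $E=wD+(\lambda_{\rm e}-J_*)u-\ell(1-u)$.

The quantity $E$ is the expected cost of one error that pays $w\delta$ at age $\delta$, pays $\lambda_{\rm e}-J_*$ if a delivery ends it, and pays $-\ell$ if the source ends it. The error continues with probability at most $\bar q$ per slot, so dynamic programming applies. The minimal cost-to-go $h(\delta)$ is nondecreasing, because the same actions cost more from a larger age. Transmitting at age $\delta$ is optimal when $h(\delta+1)\ge\lambda_{\rm e}-J_*$, and idling is optimal otherwise.

Thus a threshold $n\le\infty$ minimizes $E$. For finite $n$ the value is $(J_n(\ell)-J_*)/N_n\ge0$, and for $n=\infty$ it is $B-\ell>0$. So $E\ge0$ for every rule.

If $J_*\le\lambda_{\rm s}$, then (A1) is nonnegative. Otherwise $J_*>\lambda_{\rm s}\ge\lambda_{\rm e}$. Threshold $1$ then minimizes $E$, since it minimizes $D$ and maximizes $u$. With this value of $E$, the right side of (A1) is affine in $\eta\in[0,p_s]$. It is nonnegative at both endpoints, which are the rules $[1]$ and $[1]^+$.

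Hence $J_*$ is the minimum over all active rules. By Proposition 1, some active pair satisfies (2), so the minimizers do too. ∎

In each of the upper bounds below, we fix $\ell>\mathcal L^*/r$ and show that $\mathcal L_{\mathcal C}/r$ is at most the claimed constant times $\ell$. Letting $\ell\downarrow\mathcal L^*/r$ then gives the bound.

## Appendix B: Proof of Theorem 1

*Upper bound:* Let $\hat B=\max\{w,w'\}/\max\{q,q'\}^2$. By (4), the normalized cost of $([n],[n])$ is at most

$$
\frac{\lambda_{\rm e}+\lambda'_{\rm e}+B\xi+B'\xi'}{1+\xi+\xi'}.
$$

As $n\to\infty$, both $\xi$ and $\xi'$ diverge, and the phase with the larger return probability dominates if $q\ne q'$. In all cases $\mathcal L_{\rm th}/r\le\hat B$. We may therefore assume $(1+\kappa)\ell<\hat B$. Since $\hat B\le\kappa\min\{B,B'\}$, we have $s:=\ell/B<\kappa/(1+\kappa)$, and likewise in the primed phase. In particular, Proposition 2(ii) applies.

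If both $\ell$-optimal rules are $[1]^+$, they form the threshold policy $n=0$, and we are done. Otherwise we use $([1],[1])$. Call $J_1(\ell)-\min J(\ell)$ the *loss* of a phase, and put $M=N_1+N_1'-1$. By (2), it suffices to show that the two losses sum to at most $\kappa\ell M$.

Suppose a phase has $\ell$-optimal rule $[i]$, and put $z=q(i-1)$. Since $N_i-N_1\ge e^z-1$, equation (4) bounds its loss by

$$
B\big[z-(1-s)(e^z-1)\big]\le B\big[-s-\ln(1-s)\big]\le\frac{\ell s}{2(1-s)}\le\frac{\kappa\ell}2. \tag{B1}
$$

As $M\ge1$, this settles the case in which neither rule is $[1]^+$.

It remains to treat the pair $([i],[1]^+)$. We have $D_1'=m'^2$ and $\lambda'_{\rm e}\le\lambda'_{\rm s}$. By (6), the primed loss is

$$
\frac{J_1'(\ell)-\lambda'_{\rm s}}{m'}\le w'm'N_1'=\frac{w'}{\bar q'p_s}\le\frac{\kappa w}{\bar q'p_s}. \tag{B2}
$$

The pair has normalized cost at most $\ell$, so

$$
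\ell\ge\frac{wD_iN_i}{N_i+\nu'}\ge\frac{wD_iN_1}{N_1+\nu'}.
$$

Next,

$$
\bar q'M=\bar q'N_1+q'/p_s\ge\bar q(N_1+\nu').
$$

Indeed, both sides are affine in $q'\in[0,1]$, the inequality is clear at $q'=0$, and both sides equal $1/p_s$ at $q'=1$. Using $\bar qN_1=1/(p_sm)$, we obtain $\ell M\ge wD_i/(\bar q'p_sm)$. By (B2), the primed loss is at most $\kappa\ell M\,m/D_i$.

If $i=1$, the unprimed loss is zero and $D_1=m^2\ge m$, which suffices. If $i\ge2$, then $m\le1+\bar qm$ gives

$$
D_i\ge D_2=1+\bar q(m+m^2)\ge m(1+\bar q).
$$

Since $M\ge1/\bar q$, the bound in (B1) is at most $\kappa\ell M\bar q/2$. The total loss is therefore at most $\kappa\ell M\big(\frac{\bar q}2+\frac1{1+\bar q}\big)\le\kappa\ell M$.

*Sharpness:* Let $p_s=1$ and $w=\min\{\beta,1-\beta\}$. Take $(p,q,\lambda)=(\varepsilon^3,\varepsilon,\varepsilon^2)$ with $\varepsilon\to0$. The pair $([1],[1]^+)$ has $b=(\lambda+w)/\bar q$, $\xi=q/\bar q$, $b'=\varepsilon$, and $\xi'=0$. Its normalized cost tends to $w$.

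Threshold $0$ has normalized cost at least $\lambda/r\ge1/\varepsilon$. A threshold $n\ge1$ has normalized cost at least

$$
\frac{wD_nN_n+w'D_n'N_n'}{N_n+N_n'-1}.
$$

For $n\le\varepsilon^{-1/2}$, we have $N_n,N_n'\to1$ uniformly and $D_n,D_n'\ge1$, so this is at least $1-o(1)$. For larger $n$ it is at least $\min\{wD_n,w'D_n'\}$, which diverges uniformly. Hence $G_{\rm th}\ge1/w=1+\kappa$. ∎

## Appendix C: Proof of Theorem 2

*Upper bound:* Put $\hat\ell=R\ell$. For the pair $([n],[n]^+)$, the quantities $b'$ and $\xi'$ stay bounded as $n\to\infty$, because $U'\ge p_s$. Its normalized cost thus tends to $B$. Exchanging the phases gives $B'$. We may therefore assume $\hat\ell<\min\{B,B'\}$.

Let $i$ and $i'$ be the thresholds of the $\ell$-optimal rules, where $[1]^+$ has threshold $1$. If $i=i'$, the pair is already a common-threshold policy. Otherwise, label the phases so that $i>i'$. The unprimed rule is then $[i]$. Apply Lemma 1 with $a=\hat\ell/B$. By (4) and (7), the resulting $n$ satisfies

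$$
J_n(\hat\ell)\le J_i(\ell)+(\hat\ell-\ell)-\kappa BW_n. \tag{C1}
$$

*Case $n<i'$.* Optimality of $i\ge2$ and (5) give $(B-\ell)N_i\le B$. Hence $J_k(\hat\ell)$ is nonincreasing for $k\le i$, and (C1) yields $J_{i'}(\hat\ell)\le J_i(\ell)+\hat\ell-\ell$. Use $[i']$ in the unprimed phase and keep the primed rule. This pair satisfies (2) at level $\hat\ell$.

*Case $n\ge i'$.* Let $i'<k\le n$ and $\tau=k-1+1/p_s$, so that $y_k=q\tau$ and $y'_k=q'\tau$. Here $n\ge2$, so $\kappa y_k\le a\le1$. Therefore

$$
B'(y_k')^2=w'\tau^2\le\kappa By_k^2\le aB=\hat\ell<B'.
$$

In particular $y_k'<1$, and $1/N_k'\ge(1-q'k)(1-\nu')\ge1-y_k'$. By (5),

$$
J_k'(\hat\ell)-J_{k-1}'(\hat\ell)\le q'B'\left[\frac{1-(y_k')^2}{1-y_k'}-1\right]=w'\tau\le\kappa Bqy_k.
$$

Summing over $k$ gives

$$
J_n'(\hat\ell)\le J_{i'}'(\ell)+\kappa BW_n. \tag{C2}
$$

If the primed $\ell$-optimal rule is $[i']$, adding (C1) and (C2) shows that $([n],[n])$ satisfies (2) at level $\hat\ell$.

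If it is $[1]^+$, its optimality and (6) imply $J_1'(\ell)\ge\lambda'_{\rm s}$. Then (6), (C2), and $\omega_n'\le\omega_1'$ give

$$
J_n'^{+}(\hat\ell)\le\lambda'_{\rm s}+\omega_1'\big(J_1'(\ell)-\lambda'_{\rm s}\big)+\kappa BW_n=J_1'^{+}(\ell)+\kappa BW_n.
$$

So $([n],[n]^+)$ satisfies (2) at level $\hat\ell$.

*Sharpness:* Fix $\beta$ and $p_s$, and label the phases so that $w'=\kappa w$. Let $p=q^2$ and $q\to0$, and choose $\lambda$ by

$$
\frac{2\lambda}{p_s}=B\left[1+\frac{(q+p)^2}{2(\kappa q^2-p^2)}\right]. \tag{C3}
$$

Put $z=1+1/(2\kappa)$, so that $(\lambda_{\rm e}+\lambda'_{\rm e})/B\to z$.

Consider $([i],[1])$ with $qi\to z$. Then $N_i\to e^z$, $\xi'\to0$, and $b'=\lambda'_{\rm e}+O(1)$, while $B\to\infty$. By (4),

$$
\limsup\frac{\mathcal L^*}{rB}\le\frac{z+(e^z-1-z)}{e^z}=\frac1R.
$$

Now take any common threshold $n$. Set $\ell=(1-q)B$ and $T=n-1+m'$. We have $m'\ge m$, $B'>B$, and $N_n'-1\ge pT+p^2T^2/2$ by (3). Evaluating (4) at the larger level $B$ gives

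$$
J_n(\ell)\ge\frac\lambda{p_s}-BqT,\qquad J_n'(\ell)\ge\frac\lambda{p_s}-BpT+\frac B2(\kappa q^2-p^2)T^2.
$$

By (C3), these two bounds sum to at least $B$ for every $T$. From (3) and (4) we also have

$$
J_n(\ell)\ge B\big(q(N_n-1)-\ln N_n\big)\ge B\ln q.
$$

By (6), $J_n^+\ge\min\{J_n,\lambda_{\rm s}\}$ in each phase. Both lower bounds on $J_n(\ell)$ are at most $\lambda_{\rm s}$, so they also hold for $J_n^+(\ell)$. In the primed phase, $\lambda'_{\rm s}\ge B/(2q)$, and hence $B\ln q+\lambda'_{\rm s}\ge B$ for small $q$.

Thus $J(\ell)+J'(\ell)\ge B>\ell$ for every $n$ and every choice of synced actions. It follows that $\mathcal L_{\rm ct}\ge r(1-q)B$, and so $G_{\rm ct}\ge R$. ∎

## Appendix D: Proof of Lemma 1

Write $c=1/\kappa\in(0,1]$, so that $1-1/R=e^{-1-c/2}$. Let $n^*$ be the largest $n\ge1$ with $y_n\le c$, or $n^*=1$ if there is none. Summing the arithmetic progression gives

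$$
W_n=\tfrac12\big[y_n(y_n+q)-y_1(y_1+q)\big]. \tag{D1}
$$

We first prove two inequalities:

$$
qi-(1-1/R)N_i\le qn^*-\kappa W_{n^*}\qquad(i\ge1), \tag{D2}
$$

$$
\kappa W_n+\ln R\le(R-1)N_n\qquad(1\le n\le n^*). \tag{D3}
$$

*Proof of (D2):* Let $\theta=1-q/2$. Since $-\ln\bar q\ge q/\theta$, we have $qi\le\theta(\ln N_i-\ln(1+\nu))$. Moreover,

$$
\max_{N>0}\big(\theta\ln N-e^{-1-c/2}N\big)=\theta(\ln\theta+c/2)\le\theta(c-q)/2.
$$

So the left side of (D2) is at most

$$
V:=\theta\big[(c-q)/2-\ln(1+\nu)\big].
$$

If $y_1>c$, then $q+\ln(1+\nu)\ge\ln(1+y_1)\ge c/2$. Hence $V\le q$, which is the right side of (D2).

If $y_1\le c$, then $q\le c$, and $\ln(1+\nu)\ge\nu-\nu^2/2$ gives

$$
V\le\frac{c-q}2-\nu+\frac{\nu(\nu+q)}2. \tag{D4}
$$

Put $y=y_{n^*}\in(c-q,c]$. The concave function $y-\kappa y(y+q)/2$ equals $(c-q)/2$ at both ends of this interval. Also $qn^*=y-\nu$ and $\kappa y_1(y_1+q)\ge\nu(\nu+q)$. By (D1), the right side of (D2) is at least the right side of (D4).

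*Proof of (D3):* For $n=1$, use $W_1=0$ and $\ln R\le R-1$. For $n\ge2$, put $y=y_n\le c$ and $\epsilon=W_n-y^2/2$. By (D1) and $y_1\ge q$,

$$
\epsilon=\tfrac12\big[qy-y_1(y_1+q)\big]\le\tfrac12(qy-2q^2)\le\frac{y^2}{16}.
$$

Using $y_1\ge\nu$, we also obtain

$$
\ln N_n\ge n\Big(q+\frac{q^2}2\Big)+\nu-\frac{\nu^2}2=y+\tfrac12\big[qy-\nu(\nu+q)\big]\ge y+\epsilon.
$$

Thus $N_n\ge e^y(1+\epsilon)$.

Let $v=(R-1)e^c=1/(e^{1-c/2}-e^{-c})$. This increases with $c$, from $1/(e-1)$ to $e/(e^{3/2}-1)$, so $v\in[1/2,4/5]$. In particular $(R-1)e^y<\kappa$. Replacing $\epsilon$ by its upper bound therefore gives

$$
(R-1)N_n-\kappa W_n\ge(R-1)e^y\Big(1+\frac{y^2}{16}\Big)-\frac{9\kappa y^2}{16}.
$$

It remains to show that

$$
(R-1)\,\frac{e^y(1+y^2/16)-1}{y^2}+\frac{R-1-\ln R}{y^2}\ge\frac{9\kappa}{16}. \tag{D5}
$$

The first fraction is $1/y$ plus a power series with nonnegative coefficients, so it is convex. Its derivative at $1$ is $2-15e/16<0$. Hence the left side of (D5) decreases on $(0,1]$, and it suffices to take $y=c$.

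Since $\ln R=\ln v+1-c/2$, inequality (D5) at $y=c$ is equivalent to

$$
v-1-\ln v\ge\frac{c-vc^2}{16}.
$$

The left side is at least $(1-v)^2/2$, and the right side is at most $1/(64v)$. Finally, $v(1-v)^2\ge4/125>1/32$ on $[1/2,4/5]$. This proves (D3).

*Completion of the proof:* Let $\Phi(n)$ be the left side of (7). Then

$$
\Phi(n)-\Phi(n-1)=q\big[(1-a)N_n-1+\kappa y_n\big].
$$

So $\Phi$ has a minimizer, and any minimizer $n\ge2$ satisfies $\kappa y_n\le1-(1-a)N_n\le a$. It therefore suffices to find some $n$ satisfying (7). We extend $N_n$ and $W_n$ to real $n\ge1$ by linear interpolation, which does not change the minimum of $\Phi$. The left side of (7) minus the right side is

$$
\big[N_n-N_i+q(i-n)+\kappa W_n\big]+a\big[N_i/R-N_n\big]. \tag{D6}
$$

There are three cases.

- If $N_i/R\le N_1$, take $n=1$. Both brackets are nonpositive, since $N_i-N_1\ge q(i-1)$.
- If $N_i/R\ge N_{n^*}$, take $n=n^*$. Then (D6) is at most its value at $a=1$, which is nonpositive by (D2).
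- Otherwise, choose a real $n\in(1,n^*)$ with $N_n=N_i/R$. The second bracket vanishes. By (3), the interpolated $N$ has logarithmic derivative at least $q$, so $q(i-n)\le\ln R$. The first bracket is thus at most $\kappa W_n+\ln R-(R-1)N_n$. This is nonpositive, because (D3) is preserved by linear interpolation. ∎

## Appendix E: Proof of Theorem 3

Let $\varphi(x)=x-\ln(1+x)$ and $\gamma(x)=x^2/(1+x)$. Differentiation gives

$$
\psi(s)=\max_{x\ge0}\big[s(x+\tfrac12)-\varphi(x)\big],\qquad \chi(\sigma)=\max_{x\ge0}\big[\sigma(x+\tfrac12)-\gamma(x)\big]. \tag{E1}
$$

The maximizers are $s/(1-s)$ and $(1-\sigma)^{-1/2}-1$, respectively.

Under an age-agnostic rule the error length is geometric, so $D=(1-u)^2/q^2$. In particular, the rule with $f_0=0$ and $f_\delta=f\in(0,1]$ for $\delta\ge1$ has

$$
\xi=\frac q{\bar qp_sf},\qquad b=\lambda_{\rm e}+B\gamma(\xi). \tag{E2}
$$

Varying $f$ gives every $\xi\ge N_1-1$.

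*Upper bound:* An age-agnostic policy can be silent in either phase and active in the other. So we may assume $K\ell<\min\{B,B'\}$. By (2), it suffices to find in each phase an active age-agnostic rule with

$$
J(K\ell)\le\min J(\ell)+(K-1)\ell/2,
$$

where the minimum is over all active rules. If the $\ell$-optimal rule is $[1]^+$, we keep it.

If it is $[n]$, put $s=\ell/B$, $x=N_n-1$, and $d=x-q(n-1+m)$. By (3), $d\ge\varphi(x)$. Also $d$ increases with $n$, and it equals $\gamma(N_1-1)$ at $n=1$. By (4) and (E2), we need some $\xi\ge N_1-1$ such that

$$
\gamma(\xi)-Ks(\xi+\tfrac12)\le d-s(x+\tfrac12). \tag{E3}
$$

We prove this for fixed $n$ and all $s\in[0,1/K)$. Let $s_1=(1-N_1^{-2})/K$.

If $s\ge s_1$, take $\xi=(1-Ks)^{-1/2}-1\ge N_1-1$. The left side of (E3) equals $-\chi(Ks)$, which is at most $-\psi(s)$ by the definition of $K$. The right side is at least $-\psi(s)$ by (E1).

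If $s<s_1$, take $\xi=N_1-1$. Then (E3) is affine in $s$. It holds at $s=s_1$ by the previous case, and at $s=0$ because $d\ge\gamma(N_1-1)$. So it holds in between.

*Sharpness:* Fix $\sigma\in(0,1)$ and let $s=\psi^{-1}(\chi(\sigma))$. Let $p,q\to0$ with $B=B'$, and take $\lambda=p_sB\chi(\sigma)$. We have $\lambda_{\rm s}\ge\lambda_{\rm e}\ge B\chi(\sigma)$ and $1-U=(1-\eta)(1-u)$. So every active age-agnostic rule satisfies

$$
b\ge\lambda_{\rm e}+\frac{B(1-\eta)(1-u)^2}U\ge B\big(\chi(\sigma)+\gamma(\xi)\big)\ge B\sigma(\xi+\tfrac12).
$$

A policy with a silent rule has normalized cost $B$. Hence $\mathcal L_{\rm ag}\ge rB\sigma$.

On the other hand, use $([n],[n'])$, where $qn$ and $q'n'$ both tend to $-\ln(1-s)$. In each phase $\xi\to x=s/(1-s)$, and

$$
b/B\to\chi(\sigma)+\varphi(x)=\psi(s)+\varphi(x)=s(x+\tfrac12).
$$

Thus $\mathcal L^*\le rB(s+o(1))$, and $G_{\rm ag}\ge\sigma/s$. Taking the supremum over $\sigma$ gives $G_{\rm ag}\ge K$.

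*Bounds on $K$:* Put $z=\sqrt{1-\sigma}$, so that $2\chi(\sigma)=(1-z)(3-z)$. At $z=0.38$ we have $\sigma=0.8556$ and $2\chi(\sigma)=1.6244<1.625<2\psi(0.685)$. Therefore $K>0.8556/0.685>1.249$.

For $K\le5/4$, it suffices to show that $H(z)=2\chi(\sigma)-2\psi(4\sigma/5)$ is nonnegative on $[0,1]$. Explicitly,

$$
H(z)=(1-z)(3-z)+\frac45(1-z^2)+2\ln\frac{1+4z^2}5,\qquad \frac{dH}{dz}=\frac{2(4z^3-40z^2+41z-10)}{5(1+4z^2)}.
$$

The cubic has one root in each of $(0.375,0.38)$, $(0.38,1)$, and $(1,\infty)$. So on $[0,1]$ the function $H$ decreases, then increases, and then decreases to $H(1)=0$. On $[0.375,0.38]$ we have $|dH/dz|<0.02$, and $H(0.38)>0.0018$. The interior local minimum of $H$ is therefore positive, which completes the proof. ∎
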